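# A Lévy–Khintchine formula for the short-window Partial Information Decomposition of non-affine systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information decomposition (PID) splits the information that two sources carry about a target into unique, redundant and synergistic parts. The BROJA definition requires a minimization over couplings. Its analytical solutions for Poisson, gamma and stable sources have relied on affine dependence on the target, under conditions that make one unique information vanish. We remove this requirement at the level of information rates, that is, to first order in the length of the observation window.

For infinitely divisible sources with a fixed Gaussian covariance and a finite information rate, we prove a Lévy–Khintchine formula. A jointly infinitely divisible coupling attains the optimal rate, which is a trace norm plus a minimum over common jumps. For count sources with arbitrary bounded tuning curves, we solve this minimum up to one scalar equation and bound the error at every window length.

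We also treat targets that are increments of additive-noise diffusions or point processes, with mean-square continuous drift or intensity and arbitrary sources. For a scalar target, every PID rate is the area of an explicit planar region. The same method covers weakly modulated stable sources with two heavy tails. Finally, for non-affine Poisson systems with a finite target and strictly ordered positive rates, we determine when the thinning coupling of Goswami and Merkley is optimal to first order.

## 1 Introduction

Partial information decomposition [1] addresses a question that mutual information leaves open: *when two sources $X$ and $Y$ both inform about a target $M$, how much of what they say is the same?* The BROJA-PID [2, 3] answers it by minimizing the joint information over all distributions with the given source–target marginals. This minimization is the main obstacle to using it.

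Few families admit an analytical solution. Barrett [4] solved Gaussian systems with a scalar target. For vector targets, Zhao et al. [6] proved that a Gaussian coupling is optimal, and Sheelo, Golan and Pakman [7] and Kolchinsky [8] obtained a closed form. These results need Gaussian posteriors. Binary targets are also tractable, because their Blackwell order is a lattice [9, 10].

Goswami and Merkley [5] reached stable and convolution-closed distributions by thinning one source into a copy of the other. This works when the dependence on $M$ is suitably affine, and it always gives one zero unique information. They left non-affine systems open. They also proposed a coupling with a shared component, and suggested from simulations that it might be optimal in some non-affine cases. Such cases are the usual ones in neuroscience, where different cells have differently shaped tuning curves.

We read the convolution parameter as the length $t$ of an observation window and compute the PID per unit time as $t\to0$. This is the limit that defines information per spike [11, 12] and continuous-time transfer entropy [13]. The minimization runs over all couplings, and both unique informations may be positive. Our contributions are:

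1. We prove a continuity bound for the BROJA minimum that does not depend on alphabet sizes and remains useful as the information tends to zero (Sec. 3).

2. We prove a Lévy–Khintchine formula for the PID rate of two Lévy channels of finite information rate. It shows that affine dependence is necessary for a unique information rate to vanish. We solve the formula explicitly for Gaussian noise, and for Poisson, negative binomial and discrete stable sources with bounded tuning curves (Sec. 4).

3. We obtain the PID rate of any number of arbitrary sources about a nonlinear additive-noise diffusion or a point process, under mean-square continuity. For a scalar target the result is a closed form. The same theorem covers weakly modulated stable sources with two heavy tails (Sec. 5).

4. We give a necessary and sufficient condition for the coupling of [5] to be first-order optimal in non-affine Poisson systems with a finite target and strictly ordered positive rates (Sec. 6).

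## 2 Background

**Notation**: Random variables take values in standard Borel spaces, and logarithms are natural. We write $D$ for relative entropy, $\chi^2$ for chi-square divergence, and $\ell(r)=r\log r-r+1$. For a function $h\ge0$ of $M$,
$$\mathrm{Ent}(h)=E[h\log h]-Eh\log Eh=\inf_{s>0}sE\,\ell(h/s).$$
For a self-adjoint operator $K$, we write $K_+$ for its positive part and $\|K\|_1$ for its trace norm. A dot denotes a rate: $\dot I=\lim_{t\downarrow0}I(t)/t$.

**PID background**: Let $\Delta_P$ be the set of laws $Q(M,X_1,\dots,X_n)$ with $Q(M,X_i)=P(M,X_i)$ for every $i$. The union information is
$$I_\cup=\inf_{Q\in\Delta_P}I_Q(M;X_1,\dots,X_n).\tag{1}$$
For two sources with finite informations $I_X=I(M;X)$ and $I_Y=I(M;Y)$, the BROJA terms are
$$UI_X=I_\cup-I_Y,\quad UI_Y=I_\cup-I_X,\quad RI=I_X+I_Y-I_\cup,\quad SI=I_P(M;X,Y)-I_\cup.\tag{2}$$

We use the Donsker–Varadhan formula $D(\mu\|\mu')=\sup_\Phi\{E_\mu\Phi-\log E_{\mu'}e^\Phi\}$ and two standard bounds. For any $Q$-integrable $\Phi$ and any law $R$,
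$$I_Q(M;Z)\ge E_Q\Phi-E_{Q_M\otimes Q_Z}[e^\Phi-1],\tag{3}$$
$$I_Q(M;Z)\le E\,D(Q_{Z|M}\|R).\tag{4}$$
The first is due to [20]. The second also holds conditionally on a third variable.

**Lévy channels**: A source is a *Lévy channel* if, given $M=m$, it is a Lévy process $(X_t)$ in $\mathbb R^d$ with characteristic exponent
$$i\xi\cdot(\gamma+\sigma u(m))-\tfrac12|\sigma^T\xi|^2+\int\big[(e^{i\xi\cdot x}-1)\rho_X(m,x)-i\xi\cdot x\,1_{|x|\le1}\big]\nu_X(dx).\tag{5}$$
Here $\sigma$ has linearly independent columns (possibly none), $\nu_X$ is a Lévy measure, and $\rho_X\ge0$. We normalize so that $Eu(M)=0$ and $E\rho_X(M,x)=1$. The Lévy measure given $m$ is $\nu_X^m=\rho_X(m,\cdot)\nu_X$. The only further assumption is a finite information rate:
$$E|u(M)|^2<\infty,\qquad J_X:=\int \mathrm{Ent}(\rho_X(\cdot,x))\,\nu_X(dx)<\infty .$$

With parameters in compact subsets of their ranges, examples include Gaussian means, multivariate Poisson rates, both negative binomial parameters, discrete stable rates and gamma scales. Each may be an arbitrary measurable function of $M$.

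**Convex order**: For integrable random vectors, $Z\succeq Z'$ means that $E\phi(Z)\ge E\phi(Z')$ for all convex $\phi$. Lipschitz convex $\phi$ suffice. By Strassen's theorem [18], this holds exactly when the two can be coupled so that $E[Z|Z']=Z'$.

## 3 A continuity bound for union information

Known continuity estimates for the BROJA-PID involve total variation and alphabet size [14]. They are too coarse for Sec. 5, where the information is of order $t$ and the available bound on total variation is only a small multiple of $\sqrt t$. The following estimate works at that scale.

**Theorem 1.** *Let $P^i_m$ and $\tilde P^i_m$, $i=1,\dots,n$, be two lists of channels from the same target. Suppose that there are laws $\mu_i$ with $\chi^2(\tilde P^i_m\|\mu_i)\le\Gamma$ for all $i$ and $m$. Put*
$$\eta=\sum_iE\,D(P^i_M\|\tilde P^i_M),\qquad\chi=\sum_iE\,\chi^2(\tilde P^i_M\|\mu_i).$$
*Then for every $\delta\in(0,\frac12]$,*
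$$I_\cup(P)\le I_\cup(\tilde P)+\big(8+\tfrac12\log(1+\Gamma)\big)\frac\eta\delta+\delta\chi.\tag{6}$$

*Proof.* See Appx. A. Repairing each source separately is in the spirit of the triangle inequality for unique information [15]. $\square$

## 4 Computing PID rates for convolution-closed sources

### 4.1 PID rate of a Lévy system

Let $X$ and $Y$ be Lévy channels in $\mathbb R^d$ and $\mathbb R^{d'}$, with data $(u,\rho_X,\nu_X)$ and $(v,\rho_Y,\nu_Y)$. Their Gaussian parts define finite-rank operators on $L^2(P_M)$:
$$K_Xh=\sum_ju_j\,E[u_jh],\qquad K_Yh=\sum_jv_j\,E[v_jh].$$

A *jump coupling* consists of a $\sigma$-finite measure $\Lambda$ on $(\mathbb R^d\times\mathbb R^{d'})\setminus\{(0,0)\}$ and a function $\rho(m,x,y)\ge0$ with $E\rho(M,x,y)=1$. For almost every $m$, the measure $\rho(m,\cdot)\Lambda$ must have $x$-marginal $\nu^m_X$ on $\{x\ne0\}$ and $y$-marginal $\nu^m_Y$ on $\{y\ne0\}$. Points on the axes are private jumps, and the other points are common jumps. Put
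$$J_\cup=\inf_{(\Lambda,\rho)}\int\mathrm{Ent}(\rho(\cdot,x,y))\,\Lambda(dx,dy).\tag{7}$$

**Theorem 2.** *Let $X$ and $Y$ be Lévy channels, observed either at time $t$ or on all of $[0,t]$. Then the infimum in (7) is attained, and*
$$\dot I_\cup=\tfrac14\big(\operatorname{tr}K_X+\operatorname{tr}K_Y+\|K_X-K_Y\|_1\big)+J_\cup.\tag{8}$$
*There is a single coupling, under which $(X,Y)$ is a Lévy process given $M$, whose information is at most $t\dot I_\cup$ for every $t$. Moreover, $\dot I_X=\frac12\operatorname{tr}K_X+J_X$, and likewise for $Y$, so that*
$$\dot{UI}_X=\tfrac12\operatorname{tr}(K_X-K_Y)_++J_\cup-J_Y.$$

*Proof.* See Appx. B. The trace-norm problem in the Gaussian part is the one solved by Helstrom for two quantum states [21]. $\square$

In particular, the Gaussian part of one source has no redundancy rate with the jumps of the other. If $(X,Y)$ is itself a Lévy channel under $P$, the theorem also gives the synergy rate. For conditionally independent sources, $\dot{SI}=\dot{RI}$.

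For $X_t=tf(M)+W_t$ and $Y_t=tg(M)+W'_t$, with scalar standard Brownian noises, we obtain
$$\dot{UI}_X=\tfrac14\Big(\operatorname{Var}f-\operatorname{Var}g+\sqrt{(\operatorname{Var}f+\operatorname{Var}g)^2-4\operatorname{Cov}(f,g)^2}\Big).\tag{9}$$
This holds for every prior and all square-integrable $f$ and $g$. For a Gaussian prior and linear means, (8) agrees with the first-order expansion of the formula in [7, 8].

The next statement is a converse, at the level of rates, to the affine constructions of [5].

**Corollary 1.** *In Theorem 2, $\dot{UI}_Y=0$ if and only if, for almost every $m$,*
$$v(m)=Au(m)\quad\text{and}\quad\nu_Y^m=\nu_X^mT+\beta,$$
*where the matrix $A$ has operator norm at most one, $T$ is a sub-Markov kernel, and $\beta$ is a measure, none of them depending on $m$.*

*Proof.* See Appx. B.4. $\square$

These rates also describe long recordings of a rapidly changing stimulus. Suppose that $M$ is redrawn independently in each of $N$ windows of length $t$. Product couplings and the inequality $I(M^N;X^N,Y^N)\ge\sum_jI(M_j;X_j,Y_j)$ show that the total union information is $NI_\cup(t)$. For a fixed duration $Nt$, this tends to the duration times $\dot I_\cup$ as $t\to0$.

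### 4.2 PID of a non-affine count system

**Count system**: Let $f,g\ge0$ be bounded functions of $M$ with positive means. Given $M$, the source $X_t$ is a sum of $\mathrm{Poisson}(tf(M))$ independent positive integers, whose law does not depend on $M$. The source $Y_t$ is defined in the same way from $g$, with its own jump law. This covers the Poisson, negative binomial and discrete stable families when their convolution parameter is proportional to $tf(M)$ or $tg(M)$.

For a common jump rate $c(M)$ with $0\le c\le\min(f,g)$, put
$$F(c)=\mathrm{Ent}(f-c)+\mathrm{Ent}(g-c)+\mathrm{Ent}(c).\tag{10}$$
Let $c_\kappa$ be the smaller root of $(f-c)(g-c)=\kappa c$:
$$c_\kappa=\tfrac12\Big(f+g+\kappa-\sqrt{(f+g+\kappa)^2-4fg}\Big),\qquad c_0=\min(f,g),\quad c_\infty=0.\tag{11}$$

**Theorem 3.** *For a count system, choose $\kappa$ as follows.*

1. *If $\operatorname{Cov}(f,g)\le0$, take $\kappa=\infty$.*
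2. *Otherwise take any $\kappa\in(0,\infty)$ with $\operatorname{Cov}(f-c_\kappa,\,g-c_\kappa)=0$. If there is none, take $\kappa=0$.*

*Then $c_\kappa$ minimizes $F$, and for every $t>0$,*
$$0\le tF(c_\kappa)-I_\cup(t)\le\frac{t^2}{2e}\big(\|f\|_\infty^2+\|g\|_\infty^2\big).\tag{12}$$
*Hence $\dot{UI}_X=F(c_\kappa)-\mathrm{Ent}(g)$ and $\dot{UI}_Y=F(c_\kappa)-\mathrm{Ent}(f)$. The redundancy rate is positive if and only if $\operatorname{Cov}(f,g)>0$.*

*Proof.* See Appx. C. Equation (11) is a rare-event form of Plackett's constant odds-ratio coupling [22], and it reflects the product form of finite BROJA optimizers [23]. $\square$

Thus the optimal coupling makes spikes common until the two private tuning curves are no longer positively correlated, or until one source has no private spikes left.

## 5 Computing PID rates using the convex order

### 5.1 PID rate of a weak system

We first isolate the property that the applications in Secs. 5.2 and 5.3 share. Let $\Theta=\mathbb R^k\times[0,\infty)^l$, and fix $\bar\theta=(\bar b,\bar\lambda)$ with every $\bar\lambda_j>0$. For $\theta=(b,\lambda)\in\Theta$, define
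$$\Psi(\theta)=\tfrac12|b-\bar b|^2+\sum_j\bar\lambda_j\,\ell(\lambda_j/\bar\lambda_j).\tag{13}$$

**Weak system**: For each small $t$ we have a target $M_t$ and sources $X_1,\dots,X_n$, and the marginal law of each source does not depend on $t$. The target determines a vector $G_t\in\mathbb R^k$ and disjoint events $A_1,\dots,A_l$, which may depend on $t$. Each source determines a fixed square-integrable *characteristic* $\theta_i=(b_i,\lambda_i)\in\Theta$ with mean $\bar\theta$. As $t\to0$, we require:

- **(W1)** $EG_t=0$ and $\sup|G_t|\to0$.
- **(W2)** In $L^1$, $\ E[G_t|X_i]/t\to b_i-\bar b$, $\ E[G_tG_t^T|X_i]/t\to\mathbf I_k$, and $P(A_j|X_i)/t\to\lambda_{ij}$.
- **(W3)** $\limsup I(M_t;X_i)/t\le E\Psi(\theta_i)$.

**Theorem 4.** *For a weak system, $\dot I(M_t;X_i)=E\Psi(\theta_i)$ and*
$$\dot I_\cup=\min\{E\Psi(Z):\ Z\in\Theta,\ Z\succeq\theta_i\text{ for all }i\}.\tag{14}$$

*(a) If $k+l=1$, put $C_i(s)=E(\theta_i-s)_+-(\bar\theta-s)_+$. Then*
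$$\dot I_\cup=\int_\Theta\max_iC_i(s)\,\Psi''(s)\,ds.\tag{15}$$

*(b) If $l=0$ and there are two sources, the total unique information rate is the Zolotarev distance*
$$\dot{UI}_X+\dot{UI}_Y=\sup\{E\phi(\theta_X)-E\phi(\theta_Y):\ \nabla\phi\text{ is 1-Lipschitz}\}.\tag{16}$$

*Proof.* See Appx. D. Part (a) uses the lattice structure of the convex order on the line [26]. Part (b) follows from (14) and a duality theorem of Bołbotowski and Bouchitté [17]. $\square$

### 5.2 PID rate of nonlinear diffusions and point processes

**Dynamic system**: On a filtered probability space, let
$$V_t=\int_0^tb_s\,ds+W_t\in\mathbb R^k,$$
where $W$ is a standard Brownian motion for the filtration and $b$ is progressively measurable. Let $N^1,\dots,N^l$ be counting processes that start at zero, have no common jumps, and have intensities $\lambda^j_s$.

Assume that $(b_s,\lambda_s)\to\theta$ in $L^2$ as $s\downarrow0$, where $\theta$ is $\mathcal F_0$-measurable and its intensity coordinates have positive means. Put $\bar\theta=E\theta$. The target is $M_t=(V_t,N_t)$. The sources are arbitrary $\mathcal F_0$-measurable variables, such as the entire pasts of other processes.

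**Theorem 5.** *A dynamic system is a weak system with $\theta_i=E[\theta|X_i]$, so Theorem 4 applies.*

*Suppose further that the target is one diffusion or one counting process. Give the $(s,y)$-plane the measure $ds\,dy$ in the first case and $ds\,dy/s$ in the second. Assign to each source $X$ the region*
$$R_X=\big\{(s,y):\ 0<y<E\big(E[\theta|X]-s\big)_+-(\bar\theta-s)_+\big\}.$$
*Then, with $|\cdot|$ denoting this measure,*
$$\dot I_X=|R_X|,\quad\dot{RI}=|R_X\cap R_Y|,\quad\dot{UI}_X=|R_X\setminus R_Y|,\quad\dot{SI}=|R_{(X,Y)}\setminus(R_X\cup R_Y)|.\tag{17}$$
*For any number of sources, $\dot I_\cup=|\bigcup_iR_{X_i}|$.*

*Proof.* See Appx. E. $\square$

The Venn diagram commonly drawn for PID is therefore exact in this setting. Computing it requires only the regressions of the drift or intensity on the sources. To decompose transfer entropy, apply the theorem under the conditional law given the target's own past, whenever the hypotheses hold under that law.

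**Example**: Let $dV=(X+Y)\,dt+dW$, with $X$, $Y$ and $W$ independent. Let $X=\pm1$ with equal probabilities, and let $Y=0,2,-2$ with probabilities $\frac34,\frac18,\frac18$. Then $C_X(s)=\frac12(1-|s|)_+$ and $C_Y(s)=\frac18(2-|s|)_+$, which gives
$$\dot{UI}_X=\dot{UI}_Y=\tfrac16,\qquad\dot{RI}=\dot{SI}=\tfrac13 .$$
A Gaussian model with the same covariances gives zero for both unique informations.

**More than two sources**: For a scalar target, regard each group $B$ of sources as a source of its own. By Jensen's inequality, $R_B$ increases with $B$. Partition the largest region according to the minimal groups whose regions contain a point. The areas of these cells are nonnegative atoms on the Williams–Beer lattice, and their sums reproduce all the union information rates in Theorem 5. For general static systems, no nonnegative lattice decomposition extends BROJA [16]. The closest earlier construction is the pointwise one of Mages and Rohner [10], built from binary targets.

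### 5.3 PID of a weakly modulated stable system

Let $X=\varepsilon f(M)+N_X$ and $Y=\varepsilon g(M)+N_Y$, where $f$ and $g$ are bounded and nonconstant, and each noise is independent of $M$. Assume that each noise has a positive $C^2$ density $p$ whose score $\xi=-p'/p$ is bounded and has a bounded derivative. By the tail expansions in [24], this holds for every stable law with $\alpha<2$ and skewness $|\beta|<1$. The two noises may have different indices.

**Theorem 6.** *For this system, the conclusions of Theorem 4 hold with $t=\varepsilon^2$, $l=0$, $\bar\theta=0$ and*
$$\theta_X=\xi_X(N_X)\,(f-Ef),\qquad\theta_Y=\xi_Y(N_Y)\,(g-Eg).$$
*These are random vectors in the span of $f-Ef$ and $g-Eg$ in $L^2(P_M)$. If $g$ is an affine function of $f$, this span is a line and (15) is a closed form.*

*Proof.* See Appx. F. $\square$

## 6 Tightness of the thinning upper bound

For Poisson sources with rates $f\ge g$, the coupling $Q_A$ of [5, Sec. 6] has common rate $c=g-\delta$, where $\delta\in[0,\min g]$ is a constant bias. Let $I_A(t)$ be the infimum of its information over the bias, when the means are $tf$ and $tg$.

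**Theorem 7.** *Let $M$ take finitely many values, each with positive probability. Suppose that $f>g>0$, that $g$ is nonconstant, and that $f$ is not an affine function of $g$. Then $(I_A(t)-I_\cup(t))/t$ converges as $t\to0$, and its limit is zero if and only if*
$$E\Big[\frac g{f-g}\Big]\le\frac{Eg}{E[f-g]}.\tag{18}$$
*Under (18), $I_A(t)-I_\cup(t)$ is at most the right side of (12) for every $t$.*

*Proof.* See Appx. G. $\square$

By Chebyshev's association inequality, (18) holds for every prior when $f-g$ and $g/f$ are both increasing. An example is $(f,g)=(e^M,\sinh M)$ with $M>0$, which is pair 16 in the simulations of [5].

For their pair 5, $(f,g)=(M^2,M)$, the same inequality shows that (18) fails for every finite prior on $(1,\infty)$ with at least three points. For this pair, $Q_A$ is not a minimizer when $t$ is small, whatever the bias. Theorem 3 gives the common rate that should replace it.

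## 7 Discussion and Limitations

Convolution-closed structure determines the PID rate even when no Markov coupling exists. For Lévy sources, it suffices to correlate the Gaussian parts and to share jumps. When the target is a short increment, each source enters only through the law of one conditional expectation. The resulting formulas give non-Gaussian test cases, with both unique informations positive, for numerical PID estimators.

**Limitations and future work**: Our formulas are exact to first order. We do not obtain a closed form for general non-affine systems at a fixed window length, and (12) is our only explicit two-sided estimate there. In particular, Theorem 7 does not decide optimality at the window length simulated in [5].

For general Lévy measures, (7) remains a convex program. For two populations of $n_X$ and $n_Y$ conditionally independent Poisson neurons, it has $n_Xn_Y$ unknowns per target value, whereas the number in (1) grows exponentially with population size. For vector characteristics, (14) also remains an optimization. State-dependent diffusion coefficients are not treated. Nor are binomial sources, or gamma sources whose shape depends on $M$.

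**Broader impact**: Multiplying a rate by a long window can greatly overstate the information about a fixed stimulus. In count data, (12) indicates when this extrapolation is justified.

# A Proof of Theorem 1

**Part 1: Repairing one source.** We may assume $\eta<\infty$. Fix a source and drop its index. For almost every $m$, the density $h=dP_m/d\tilde P_m$ exists. Let $\tilde E$ denote expectation under $\tilde P_m$, and put $\eta_m=\tilde E\ell(h)$ and $\chi_m=\chi^2(\tilde P_m\|\mu)$. Define
$$a=\min(h,1-\delta),\qquad r=h-a,\qquad\delta_m=\tilde Er\ge\delta,\qquad R_m=r\tilde P_m/\delta_m .$$

Let the kernel $k_m$ keep its input $x$ with probability $a(x)$, and otherwise draw from $R_m$. It carries $\tilde P_m$ to $(a+r)\tilde P_m=P_m$. Let the kernel $k$ keep its input with probability $1-\delta$, and otherwise draw from $\mu$. Revealing whether the input was kept can only increase divergence. Hence, with $d$ the binary divergence,
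$$\tilde E\,D\big(k_m(\cdot|x)\|k(\cdot|x)\big)\le\tilde E\,d(a\|1-\delta)+\delta_mD(R_m\|\mu).\tag{19}$$

We use $(1-h)_+^2\le2\ell(h)$. Bounding $d$ by the chi-square divergence gives
$$\tilde E\,d(a\|1-\delta)\le\frac{\tilde E(1-h)_+^2}{\delta(1-\delta)}\le\frac{4\eta_m}\delta .$$
Since $(y-\delta)_+\le y_+^2/(4\delta)$, we also have
$$\delta_m=\delta+\tilde E(1-h-\delta)_+\le\delta+\frac{\eta_m}{2\delta}.$$

Next, $r/\delta=(1+(h-1)/\delta)_+$ satisfies $\ell(r/\delta)\le2\ell(h)/\delta^2$. For $h\ge1$, this holds because $\ell(1+y)/y^2$ decreases on $y>0$. For $h<1$, it follows from $\ell(y)\le(1-y)^2$. Therefore
$$\delta_mD(R_m\|\tilde P_m)=\inf_{s>0}s\tilde E\ell(r/s)\le\delta\tilde E\ell(r/\delta)\le\frac{2\eta_m}\delta .$$
The Donsker–Varadhan inequality, applied to $\log(d\tilde P_m/d\mu)$, gives
$$D(R_m\|\mu)=D(R_m\|\tilde P_m)+E_{R_m}\log\frac{d\tilde P_m}{d\mu}\le2D(R_m\|\tilde P_m)+\log(1+\chi_m).$$
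Combining these estimates, the right side of (19) is at most
$$\big(8+\tfrac12\log(1+\Gamma)\big)\eta_m/\delta+\delta\chi_m.$$

**Part 2: Constructing $Q\in\Delta_P$.** Take any coupling $(M,\tilde X_1,\dots,\tilde X_n)$ in $\Delta_{\tilde P}$. Draw the $X_i$ conditionally independently from $k^i_M(\cdot|\tilde X_i)$. The resulting law of $(M,X)$ lies in $\Delta_P$, and
$$I(M;X)\le I(M;\tilde X)+I(M;X|\tilde X).$$
Apply the conditional form of (4) with reference kernel $\prod_ik^i$. It bounds the last term by the sum over $i$ of the expected left sides of (19). Taking the infimum over $\Delta_{\tilde P}$ proves (6). $\square$

# B Proof of Theorem 2

### B.1 Short-time behavior of one channel

Put $D_m=\frac12|u(m)|^2+\int\ell(\rho_X(m,x))\,\nu_X(dx)$, which is integrable in $m$. When $D_m<\infty$, the inequality $(\sqrt r-1)^2\le\ell(r)$ and Cauchy–Schwarz show that $\nu_X^m$ is a Lévy measure and that $\int_{|x|\le1}|x||\rho_X-1|\,d\nu_X<\infty$. The Lévy–Itô decomposition then reads
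$$X_t=\sigma\big(tu(m)+W_t\big)+L_t,\qquad L_t=t\gamma+\lim_{\epsilon\downarrow0}\Big[\int_{|x|>\epsilon}x\,N_t(dx)-t\int_{\epsilon<|x|\le1}x\,\nu_X(dx)\Big].\tag{20}$$
Here $N_t$ is a Poisson measure of intensity $t\nu^m_X$, independent of $W$. The map from the drifted Brownian motion and $N$ to $X$ does not depend on $m$.

Let $P_m$ be the law of these two ingredients up to time $t$. Let $P_*$ be their law when $u=0$ and $\rho_X=1$. The Gaussian and Poisson divergence formulas give $D(P_m\|P_*)=tD_m$. The squared Hellinger distance is at most the divergence, so for events $B$ and bounded $h$,
$$P_m(B)\le2P_*(B)+2tD_m,\qquad|E_mh-E_*h|^2\le2tD_m\big(E_m|h|^2+E_*|h|^2\big).\tag{21}$$

Let $\sigma^+$ be a left inverse of $\sigma$. Let $\tau$ clip each coordinate to $[-R,R]$, and put $U_t=\tau(\sigma^+X_t/\sqrt t)$. Write $G$ for a standard normal vector, $c_R=P(|G_1|<R)$, and $s_R=E\tau(G)_1^2\le1$.

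**Lemma 1.** *As $t\to0$:*

*(a) If $\phi(m,x)$ is bounded, continuous, and zero for $|x|\le\epsilon$, where $\epsilon>0$, then $E\phi(M,X_t)/t\to E\int\phi(M,x)\,\nu_X^M(dx)$.*

*(b) $E[U_tU_t^T]\to s_R\mathbf I$.*

*(c) If $\alpha(M)$ is bounded with mean zero, then $E[\alpha\cdot U_t]/\sqrt t\to c_RE[\alpha\cdot u]$.*

*Proof.* For fixed $m$, (a) is the standard limit $t^{-1}E_m\phi(m,X_t)\to\int\phi\,d\nu^m_X$ for bounded continuous functions vanishing near zero [19, Cor. 8.9]. The same result gives $P_*(|X_t|>\epsilon)=O(t)$. The first bound in (21) therefore permits dominated convergence in $m$.

A Lévy process without Gaussian part has characteristic exponent $o(|\xi|^2)$ at infinity. Hence $S_t=\sigma^+L_t/\sqrt t\to0$ in probability under $P_m$ and under $P_*$. Since $U_t=\tau(\sqrt t\,u+G+S_t)$, this proves (b).

The function $H(y)=E\tau(y+G)$ is smooth, bounded and Lipschitz, with $H(0)=0$ and derivative $c_R\mathbf I$ at zero. We have
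$$E_mU_t-E_*U_t=E_m\big[H(\sqrt t\,u+S_t)-H(S_t)\big]+\big[E_mH(S_t)-E_*H(S_t)\big].$$
The first term is $\sqrt t\,c_Ru(m)+o(\sqrt t)$. The second is $o(\sqrt t)$ by (21). Both are bounded by a constant times $\sqrt{tD_m}$. Multiply by $\alpha(m)$, integrate, and use $E\alpha=0$ to obtain (c). $\square$

### B.2 Specifying the coupling

Put $K=K_Y+(K_X-K_Y)_+$. Then $K\ge K_X$ and $K\ge K_Y$, and $\frac12\operatorname{tr}K$ is the first term of (8). Write $Kh=\sum_jw_jE[w_jh]$ with finitely many mean-zero functions $w_j$.

The inequality $K_X\le K$ says that $|E[uh]|\le|E[wh]|$ for all $h$. Thus $E[wh]\mapsto E[uh]$ is a well-defined contraction, and $u=Aw$ for a matrix $A$ of norm at most one.

Given $M=m$, let $Z_s=sw(m)+W_s$. With an independent Brownian motion $W'$, the process $AZ_s+(\mathbf I-AA^T)^{1/2}W'_s$ is a Brownian motion with drift $u(m)$. Construct one with drift $v(m)$ from $Z$ in the same way.

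Take any jump coupling. Independently, let $N$ be a Poisson measure of intensity $ds\,\rho(m,\cdot)\Lambda$. Its two coordinate projections, with zeros discarded, are Poisson with intensities $ds\,\nu^m_X$ and $ds\,\nu^m_Y$. Formula (20) now defines a coupling $Q\in\Delta_P$ that is a Lévy process given $M$.

The paths of $X$ and $Y$ are functions of $(Z,N)$ and of noise independent of $(M,Z,N)$. Apply (4) to $(Z,N)$, with zero drift and intensity $ds\,\Lambda$ as reference. This gives
$$I_Q(M;X_{[0,t]},Y_{[0,t]})\le t\Big(\tfrac12\operatorname{tr}K+\int\mathrm{Ent}(\rho)\,d\Lambda\Big).\tag{22}$$
The jump coupling with no common jumps has cost $J_X+J_Y$, so $I_\cup(t)/t$ is bounded.

### B.3 Showing that no coupling does better

By data processing, it suffices to treat observations at time $t$. Choose a sequence $t\to0$ and couplings $Q_t$ such that $I_{Q_t}/t$ tends to $L=\liminf I_\cup(t)/t$.

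**Step 1: Extracting a jump measure.** Identify the target space with a Borel subset of $[0,1]$. Let $\mathcal Z$ be the product of the one-point compactifications of $\mathbb R^d$ and $\mathbb R^{d'}$, with $(0,0)$ removed. By Lemma 1(a), the measures $Q_t/t$ are bounded on compact subsets of $[0,1]\times\mathcal Z$. Along a subsequence they converge vaguely to a Radon measure $\Omega$. Since $[0,1]$ is compact, their $\mathcal Z$-marginals converge vaguely to the $\mathcal Z$-marginal $\Lambda$ of $\Omega$.

A continuous function of $(m,x)$ that vanishes near $x=0$ has compact support in $[0,1]\times\mathcal Z$. Lemma 1(a) therefore identifies the $(m,x)$-marginal of $\Omega$ on $\{x\ne0\}$ as $P_M(dm)\nu^m_X(dx)$. The same holds for $y$. In particular, $\Omega$ has no mass where $x=\infty$ or $y=\infty$.

**Step 2: Testing both scales at once.** Let $U_t$ and $U'_t$ be the clipped statistics of $X_t$ and $Y_t$. Take $\phi\in C_c([0,1]\times\mathcal Z)$, extended by zero at the origin, and bounded mean-zero vectors $\alpha(M)$ and $\alpha'(M)$. Apply (3) with
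$$\Phi=\phi+\sqrt t\,h,\qquad h=\alpha\cdot U_t+\alpha'\cdot U'_t .$$
By Step 1 and Lemma 1(c),
$$E_{Q_t}\Phi/t\to\int\phi\,d\Omega+c_RE[\alpha\cdot u+\alpha'\cdot v].$$

Under the product measure in (3), expand
$$e^\Phi-1=(e^\phi-1)+(e^{\sqrt th}-1)+(e^\phi-1)(e^{\sqrt th}-1).$$
The expectation of the first term, divided by $t$, tends to $\int(e^\phi-1)\,d(P_M\otimes\Lambda)$. The third term is $O(\sqrt t)$ and vanishes outside an event of probability $O(t)$. The second has expectation $\frac t2Eh^2+O(t^{3/2})$, because $Eh=0$. By Lemma 1(b) and Cauchy–Schwarz,
$$\limsup Eh^2\le E|\alpha|^2+E|\alpha'|^2+2\sum_{i,j}|E\alpha_i\alpha'_j|.$$

Letting $t\to0$ and then $R\to\infty$, we obtain
$$L\ge\Big[\int\phi\,d\Omega-\int(e^\phi-1)\,d(P_M\otimes\Lambda)\Big]+\Big[E[\alpha\cdot u+\alpha'\cdot v]-\tfrac12E|\alpha|^2-\tfrac12E|\alpha'|^2-\sum_{i,j}|E\alpha_i\alpha'_j|\Big].\tag{23}$$

**Step 3: Optimizing the tests.** The second bracket is continuous in $L^2$, so $\alpha$ and $\alpha'$ may be any square-integrable mean-zero vectors. Let $\Pi$ be the orthogonal projection onto the positive spectral subspace of $K_X-K_Y$. Choose $\alpha_i=\Pi u_i$ and $\alpha'_j=(1-\Pi)v_j$. The cross terms vanish, and the bracket equals
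$$\tfrac12\operatorname{tr}(\Pi K_X)+\tfrac12\operatorname{tr}((1-\Pi)K_Y)=\tfrac12\operatorname{tr}K .$$

By the variational formula for relative entropy of Radon measures, the supremum of the first bracket is infinite unless $\Omega=\rho\,(P_M\otimes\Lambda)$ for some $\rho$. In that case it equals $\int\ell(\rho)\,d(P_M\otimes\Lambda)$. Since $L<\infty$, the density $\rho$ exists, and Step 1 shows that $(\Lambda,\rho)$ is a jump coupling. Hence
$$L\ge\tfrac12\operatorname{tr}K+\int\mathrm{Ent}(\rho)\,d\Lambda .$$

Together with (22), this proves (8) and shows that $(\Lambda,\rho)$ attains (7). Taking one source to be constant gives the single-source rates. $\square$

### B.4 Proof of Corollary 1

For any jump coupling, disintegrate $\Lambda=\nu_X(dx)T(dy|x)$ on $\{x\ne0\}$. The marginal constraint says that $\int\rho(m,x,y)T(dy|x)=\rho_X(m,x)$. Since $\ell$ is strictly convex, the cost of the coupling is at least $J_X$. Equality holds exactly when $\rho=\rho_X$ on $\{x\neq0\}$ and $\rho=1$ on $\{x=0\}$, almost everywhere.

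In that case, taking $y$-marginals on $\{y\ne0\}$ gives $\nu^m_Y=\nu^m_XT+\beta$, where $\beta$ is the part of $\Lambda$ on $\{x=0\}$. Conversely, such a representation defines a jump coupling of cost $J_X$, by sending the missing mass of $T$ to $y=0$.

Now $\dot{UI}_Y=\frac12\operatorname{tr}(K_Y-K_X)_++(J_\cup-J_X)$ is a sum of two nonnegative terms. Since (7) is attained, the second vanishes exactly when the representation exists. The first vanishes exactly when $K_Y\le K_X$. As in B.2, this is equivalent to $v=Au$ for a contraction $A$. $\square$

# C Proof of Theorem 3

**Part 1: Specifying the coupling.** Given $M$, take independent Poisson variables $N_1,N_2,N_3$ with means $t(f-c)$, $t(g-c)$ and $tc$. Let $X_t$ have $N_1+N_3$ jumps and let $Y_t$ have $N_2+N_3$ jumps, with independent sizes. This coupling lies in $\Delta_P$. Since $E\,D(\mathrm{Poisson}(th)\|\mathrm{Poisson}(tEh))=t\,\mathrm{Ent}(h)$, (4) gives
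$$I_\cup(t)\le I(M;N_1,N_2,N_3)\le tF(c).\tag{24}$$

**Part 2: Lower bounds.** Call nonnegative functions $a(M),b(M)$ a *certificate* if $Ea$, $Eb$ and $E[ab]$ are at most one, and $f\log a$ and $g\log b$ are integrable. Its value is $\mathcal V=E[f\log a+g\log b]$.

Apply (3) with $\Phi=1_{x\ne0}\log a(m)+1_{y\ne0}\log b(m)$. For every $(x,y)$, the mean of $e^\Phi$ over $M$ is at most one. Hence
$$I_\cup(t)\ge E\big[(1-e^{-tf})\log a+(1-e^{-tg})\log b\big].$$
For $y\ge0$ we have $(1-e^{-y})\log a\ge y\log a-\frac{y^2}2(\log a)_+$, and $(\log a)_+\le a/e$. Therefore
$$I_\cup(t)\ge t\mathcal V-\frac{t^2}{2e}\big(\|f\|_\infty^2+\|g\|_\infty^2\big).\tag{25}$$

**Part 3: Matching certificates.** If $\operatorname{Cov}(f,g)\le0$, then $(f/Ef,\,g/Eg)$ is a certificate of value $F(0)$.

Suppose that $\operatorname{Cov}(f,g)>0$. For $\kappa\in(0,\infty)$, write $c=c_\kappa$. Then $Ec>0$. The equation $(f-c)(g-c)=\kappa c$ gives $f/(1+g/\kappa)\le f-c\le f$, and likewise for $g$, which ensures the integrability needed below. Put
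$$a=\frac{f-c}{E[f-c]},\qquad b=\frac{g-c}{E[g-c]},\qquad z_\kappa=E[ab]=\frac{\kappa\,Ec}{E[f-c]\,E[g-c]}.$$
Then $ab/z_\kappa=c/Ec$. If $z_\kappa\ge1$, the pair $(a,b/z_\kappa)$ is a certificate. Splitting $f=(f-c)+c$ and $g=(g-c)+c$ shows that its value is
$$F(c_\kappa)-E[g-c_\kappa]\log z_\kappa.\tag{26}$$

The sign of $z_\kappa-1$ is that of $H(\kappa)=\operatorname{Cov}(f-c_\kappa,g-c_\kappa)$. At a root of $H$, the value (26) is $F(c_\kappa)$.

Suppose that $H$ has no positive root. It is continuous on $[0,\infty]$ and positive at $\infty$, so it is positive on $(0,\infty)$. Hence
$$0\le H(0)=-E(f-g)_+\,E(g-f)_+.$$
After exchanging the sources if necessary, $f\ge g$ almost surely. Then $x_\kappa=E[g-c_\kappa]\to0$ as $\kappa\to0$, and $1\le z_\kappa\le\kappa Eg/x_\kappa^2$. Thus $x_\kappa\log z_\kappa\to0$, and (26) tends to $F(c_0)$.

In all cases, (24) and (25) give (12). Dividing by $t$, letting $t\to0$, and comparing with (24) shows that $c_\kappa$ minimizes $F$. The single-source rates are $\mathrm{Ent}(f)$ and $\mathrm{Ent}(g)$ by Theorem 2.

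**Part 4: Redundancy.** We have $\dot{RI}=F(0)-\min F$, which is zero when $\operatorname{Cov}(f,g)\le0$. Otherwise, the right derivative of $F(\epsilon fg)$ at $\epsilon=0$ is
$$-E[fg]\log\frac{E[fg]}{Ef\,Eg}<0,$$
so $\dot{RI}>0$. $\square$

# D Proof of Theorem 4

### D.1 Lower bound

The conditionally independent coupling gives $I_\cup\le\sum_iI(M_t;X_i)$, so $L=\liminf I_\cup/t$ is finite by (W3). Choose a sequence $t\to0$ and couplings $Q_t$ with $I_{Q_t}/t\to L$. Define the $\Theta$-valued variables
$$T_t=\big(\bar b+G_t/t,\ (1_{A_j}/t)_j\big),\qquad Z_t=E_{Q_t}[T_t|X_1,\dots,X_n].$$
By (W1) and (W2), uniformly for $p=(p',p'')$ in bounded sets,
$$\frac1t\log Ee^{t\,p\cdot T_t}\to p'\cdot\bar b+\tfrac12|p'|^2+\sum_j\bar\lambda_j(e^{p''_j}-1)=\Psi^*(p),$$
where $\Psi^*$ is the convex conjugate of $\Psi$.

Let $\Psi_R(z)=\max_{|p|\le R}\{p\cdot z-\Psi^*(p)\}$. These functions are nonnegative and Lipschitz, and they increase to $\Psi$. Apply the Donsker–Varadhan inequality to the conditional law of $M_t$ given all sources. This gives $\limsup E\Psi_R(Z_t)\le L$ for every $R$.

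Outside a ball depending on $R$, we have $\Psi_R(z)\ge R|z|/2$. The first moment of $Z_t$ outside that ball therefore has upper limit at most $2L/R$. Hence the sequence $Z_t$ is uniformly integrable. A subsequence converges in law to some $Z\in\Theta$, and expectations of Lipschitz functions converge along it.

Monotone convergence gives $E\Psi(Z)\le L$. For Lipschitz convex $\phi$, Jensen's inequality and (W2) give
$$E\phi(Z)=\lim E\phi(Z_t)\ge\lim E\phi(E[T_t|X_i])=E\phi(\theta_i).$$
Thus $Z$ is admissible in (14), with cost at most $L$.

### D.2 An affine approximation

Define functions of the target by
$$w_t=\Big(G_t,\ \big((1_{A_j}-P(A_j))/\bar\lambda_j\big)_j\Big),\qquad q_z=1+(z-\bar\theta)\cdot w_t .$$
Then $Ew_t=0$, $E|w_t|^2=O(t)$, and $w_t$ is uniformly bounded for small $t$.

Let $z=(b,\lambda)$ range over a compact subset of the interior of $\Theta$. On $A_j$, we have $q_z=\lambda_j/\bar\lambda_j+o(1)$ uniformly. Off these events, $q_z=1+h$, where
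$$h=(b-\bar b)\cdot G_t-\sum_j(\lambda_j/\bar\lambda_j-1)P(A_j)$$
tends to zero uniformly. For small $t$, $q_z$ is therefore a positive probability density with respect to $P_{M_t}$.

Expand $\ell(1+h)$ and $\log(1+h)$ to second order. The expectations of $h$ and $h^2$ on $\bigcup_jA_j$ are $o(t)$. By (W2),
$$E\ell(q_z(M_t))/t\to\Psi(z).\tag{27}$$
If $z$ is a function of $X_i$ with values in such a compact set, the same expansion gives
$$\frac{E\log q_z(M_t)}t\to E\Big[(b-\bar b)\cdot(b_i-\bar b)-\tfrac12|b-\bar b|^2+\sum_j\Big(\lambda_{ij}\log\frac{\lambda_j}{\bar\lambda_j}-\lambda_j+\bar\lambda_j\Big)\Big]=E\mathcal T_z(\theta_i).\tag{28}$$
Here $\mathcal T_z(\theta)=\Psi(z)+\nabla\Psi(z)\cdot(\theta-z)$ is the tangent plane of $\Psi$ at $z$.

Choose increasing finite partitions $\mathcal P_r$ that generate $\sigma(X_i)$. For $r\ge2$, put
$$z_i^r=(1-\tfrac1r)E[\theta_i|\mathcal P_r]+\tfrac1r\bar\theta .$$
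This variable takes finitely many interior values, has mean $\bar\theta$, and tends to $\theta_i$ in $L^2$. Also,
$$E[\theta_i|\mathcal P_r]-z^r_i=\frac{z^r_i-\bar\theta}{r-1},\qquad\nabla\Psi(z)\cdot(z-\bar\theta)\ge0.$$
Since $\Psi$ is continuous with at most quadratic growth, it follows that
$$E\mathcal T_{z^r_i}(\theta_i)\ge E\Psi(z^r_i)\longrightarrow E\Psi(\theta_i).\tag{29}$$

### D.3 Upper bound

**Part 1: Approximating the channels.** Fix $r$, write $z_i=z_i^r$, and define
$$\tilde P^i_m(dx)=q_{z_i(x)}(m)\,P_{X_i}(dx).$$
These are probability laws for small $t$, because $Ez_i=\bar\theta$. The expected divergence of the true channel from $\tilde P^i$ is $I(M_t;X_i)-E\log q_{z_i}(M_t)$. By (W3), (28) and (29), the quantity $\eta$ of Theorem 1 satisfies $\limsup\eta/t\le e_r$, where $e_r\to0$.

With $\mu_i=P_{X_i}$, we have
$$\chi^2(\tilde P^i_m\|\mu_i)\le|w_t(m)|^2\,E|\theta_i-\bar\theta|^2 .$$
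So $\Gamma$ and $\chi/t$ are bounded independently of $r$. Theorem 1 gives a constant $C$, independent of $r$ and $\delta$, such that
$$\limsup I_\cup(P)/t\le\limsup I_\cup(\tilde P)/t+C(e_r/\delta+\delta).\tag{30}$$

**Part 2: Coupling the approximations.** Let $Z$ be admissible in (14). Then $Z'=(1-\frac1r)Z+\frac1r\bar\theta$ satisfies $Z'\succeq z_i$ for all $i$. By Strassen's theorem, we can realize the $z_i$ conditionally independently given $Z'$, with $E[Z'|z_i]=z_i$.

Put $\hat Z=E[Z'|z_1,\dots,z_n]$. It takes finitely many interior values, and it satisfies $E[\hat Z|z_i]=z_i$ and $E\Psi(\hat Z)\le E\Psi(Z)$.

Draw each $\tilde X_i$ independently from the law of $X_i$ given $z_i$. Then draw the target from $q_{\hat Z}P_{M_t}$. Since $q_z$ is affine in $z$, the target has law $q_{z_i}P_{M_t}$ given $\tilde X_i$. This coupling therefore lies in $\Delta_{\tilde P}$. By (27), its information is $tE\Psi(\hat Z)+o(t)$.

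Insert this in (30), and let $r\to\infty$ and then $\delta\to0$. We obtain $\limsup I_\cup/t\le E\Psi(Z)$. With D.1, this proves (14), including attainment. The case $n=1$ gives the single-source rate.

### D.4 The two special cases

(a) For a scalar $Z$ with mean $\bar\theta$, put $C_Z(s)=E(Z-s)_+-(\bar\theta-s)_+$. Taylor's formula around $\bar\theta$ and Tonelli's theorem give $E\Psi(Z)=\int C_Z\Psi''\,ds$. Moreover, $Z\succeq\theta_i$ exactly when $C_Z\ge C_i$.

The function $\max_iE(\theta_i-s)_+$ is convex, and it differs from $(\bar\theta-s)_+$ by a quantity that vanishes at $\pm\infty$. Its second derivative is therefore a probability law on $\Theta$ with mean $\bar\theta$ and $C_Z=\max_iC_i$. This proves (15).

(b) Theorem 1.3 of [17] states the following for square-integrable laws with a common mean, where $\operatorname{var}$ is the total variance. The supremum in (16) equals
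$$\min\{\operatorname{var}Z:\ Z\succeq\theta_X,\ Z\succeq\theta_Y\}-\tfrac12(\operatorname{var}\theta_X+\operatorname{var}\theta_Y).$$
By (14), this is $2\dot I_\cup-\dot I_X-\dot I_Y$, which is $\dot{UI}_X+\dot{UI}_Y$. $\square$

# E Proof of Theorem 5

We verify the conditions for the single source $S=(\theta,X_1,\dots,X_n)$, whose characteristic is $\theta=(b,\lambda)$. We then pass to functions of $S$.

**Part 1: (W1) and (W2).** Let $\tau_t$ clip each coordinate at $\pm t^{1/4}$, and put $G_t=\tau_t(V_t)-E\tau_t(V_t)$. Then (W1) holds.

The integrated drift $B_t=\int_0^tb_s\,ds$ satisfies $B_t/t\to b$ in $L^2$. In each coordinate,
$$|\tau_t(V_t)-V_t|\le(|W_t|-\tfrac12t^{1/4})_++(|B_t|-\tfrac12t^{1/4})_+,$$
and the right side has mean $O(t^{7/4})$. Since $W$ is independent of $S$, we get $E[G_t|S]/t\to b-\bar b$ in $L^1$. Since $\tau_t$ is 1-Lipschitz, $\|G_t-W_t\|_2=O(t)$. This gives the second limit in (W2).

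Let $|N_t|$ be the total count, and let $A_j$ be the event that $|N_t|=N^j_t=1$. Then $0\le N^j_t-1_{A_j}\le2(|N_t|-1)_+$. As there are no common jumps,
$$E(|N_t|-1)_+=E\int_0^t1_{|N_{s-}|\ge1}\sum_j\lambda^j_s\,ds=O(t^{3/2}),$$
by Cauchy–Schwarz and $P(|N_t|\ge1)=O(t)$. Hence $P(A_j|S)/t$ has the same $L^1$ limit as $E[N^j_t|S]/t$, namely $\lambda_j$.

**Part 2: (W3).** We use the logarithmic transformation [25]. Let $R$ be the law of a Brownian motion with drift $\bar b$, together with independent Poisson processes of rates $\bar\lambda_j$. Let $\Phi(S,v,n)$ be bounded, and smooth in $v$ with bounded derivatives. Put
$$U(s,v,n)=\log E_R\big[e^{\Phi(S,V_t,N_t)}\,\big|\,V_s=v,\ N_s=n\big],$$
with $S$ held fixed. Let $p$ consist of $\nabla_vU$ and the forward differences of $U$ in each $n_j$. The backward equation for $e^U$ becomes
$$\partial_sU+\tfrac12\Delta_vU+\Psi^*(p)=0.$$

Under the true law, Itô's formula and Fenchel's inequality give
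$$E\Phi(S,M_t)-EU(0,0,0)=E\int_0^t\big[(b_s,\lambda_s)\cdot p-\Psi^*(p)\big]ds\le\int_0^tE\Psi(b_s,\lambda_s)\,ds.$$
By the Donsker–Varadhan formula, the supremum of the left side over $\Phi$ is $E\,D(P_{M_t|S}\|R_t)$. By (4), this is at least $I(M_t;S)$. The right side is $tE\Psi(\theta)+o(t)$ by mean-square continuity. This proves (W3) for $S$.

**Part 3: Functions of $S$.** Let $X$ be a function of $S$, and put $\theta_X=E[\theta|X]$. Condition (W2) passes to $X$ by conditioning.

For (W3), let $z=z^r$ be the approximation from D.2 for the source $S$, and put $z_X=E[z|X]$. Since $q_z$ is affine in $z$, the map $(S,M_t)\mapsto(X,M_t)$ sends $q_z\,(P_S\otimes P_{M_t})$ to $q_{z_X}(P_X\otimes P_{M_t})$. Data processing for relative entropy gives
$$I(M_t;X)-E\log q_{z_X}\le I(M_t;S)-E\log q_z .$$
By (28), which uses only (W1) and (W2), and by $\mathcal T_{z_X}\le\Psi$,
$$\limsup I(M_t;X)/t\le E\Psi(\theta_X)+E\Psi(\theta)-E\mathcal T_z(\theta).$$
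Let $r\to\infty$ and use (29) to obtain (W3) for $X$.

**Part 4: Areas.** For one diffusion $\Psi''(s)=1$, and for one counting process $\Psi''(s)=1/s$. Thus (15) is the area of the union of the regions. Apply it to $X$, to $Y$, to both, and to the single source $(X,Y)$. By Jensen's inequality, $R_{(X,Y)}$ contains $R_X\cup R_Y$. Substituting in (2) gives (17). $\square$

# F Proof of Theorem 6

Let $e(M)\in\mathbb R^k$ list an orthonormal basis of the span in the theorem. It is bounded and has mean zero, so $G_t=\varepsilon e(M)$ satisfies (W1).

The score and its derivative are bounded. Hence the density of $M$ given $X=x$, relative to the prior, is
$$1+\varepsilon\,\xi_X(x)\,(f(m)-Ef)+O(\varepsilon^2),$$
uniformly in $x$ and $m$. It follows that
$$E[G_t|X]/t=\xi_X(X)\,E[ef]+O(\varepsilon),\qquad E[G_tG_t^T|X]/t=\mathbf I_k+O(\varepsilon),$$
$$I(M;X)/t=\tfrac12\operatorname{Var}f\cdot E\xi_X(X)^2+O(\varepsilon).$$

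Replace $X$ by $H_\varepsilon(X)$, where $H_\varepsilon$ is its distribution function. This is a bijection, so the PID is unchanged, and the new source is uniform on $(0,1)$ for every $\varepsilon$. As $\varepsilon\to0$, the functions $\xi_X\circ H_\varepsilon^{-1}$ converge boundedly to $\xi_X\circ H_0^{-1}$. The limit has the law of $\xi_X(N_X)$, which has mean zero. Thus (W2) and (W3) hold with the stated characteristic. The same argument applies to $Y$, and Theorem 4 gives the result. $\square$

# G Proof of Theorem 7

**Part 1: The rate of $Q_A$.** For a discrete pair of sources, $I_Q=\sum_{x,y}\mathrm{Ent}(Q(x,y|M))$, and every term is nonnegative. Under $Q_A$, the probabilities of $(1,0)$, $(0,1)$ and $(1,1)$, divided by $t$, tend to $f-c$, $g-c$ and $c$, uniformly in the bias. Together with (24), this gives
$$I_A(t)/t\to\min_{0\le\delta\le\min g}F(g-\delta).$$
By Theorem 3, the limit in the statement exists. It is zero exactly when some $g-\delta$ minimizes $F$.

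**Part 2: A positive bias is never optimal.** Let $c=g-\delta$ with $\delta>0$. Then $f-c$ and $g-c$ are positive, and $Ec>0$ because $g$ is nonconstant.

If $c(m)=0$ for some $m$, then $F$ has derivative $-\infty$ in the direction that increases $c(m)$, so $c$ is not a minimizer. Otherwise $c$ is an interior point. Stationarity then requires $(f-c)(g-c)=\kappa c$ for a constant $\kappa$. This reads
$$(f-g+\delta)\delta=\kappa(g-\delta),$$
which makes $f$ an affine function of $g$, contrary to assumption.

**Part 3: Zero bias.** Put $a=(f-g)/E[f-g]$ and $b=g/(a\,Eg)$. Then $Ea=E[ab]=1$, and (18) says that $Eb\le1$.

If (18) holds, $(a,b)$ is a certificate of value $\mathrm{Ent}(f-g)+\mathrm{Ent}(g)=F(g)$. Since $I_A(t)\le tF(g)$, inequality (25) gives the stated bound on $I_A(t)-I_\cup(t)$.

If $Eb>1$, then $g-\epsilon b$ is admissible for small $\epsilon>0$, and
$$F(g-\epsilon b)-F(g)=\epsilon\big(E[b\log a]+\mathrm{Ent}(b)-E[b\log(ab)]\big)+o(\epsilon)=-\epsilon\,Eb\log Eb+o(\epsilon).$$
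This is negative for small $\epsilon$, so $g$ is not a minimizer. With Part 2, the limit in the statement is positive. $\square$
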